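\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\EAR}{\exists\forall\mathbb{R}}
\newcommand{\ERNP}{\exists\mathbb{R}^{\mathrm{NP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\st}{\text{s.t.}}

\begin{document}

\title[On the Exact Complexity of Continuous Bilevel Problems]{On the
  Exact Complexity of Continuous Bilevel Problems with a Single
  Upper-Level Variable and a Unique Lower-Level Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  A tiny feasibility tolerance in a nonconvex lower level can completely
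  change the solution of a bilevel problem. We show that behind this effect
  lies a complexity barrier that applies to every method. Approximating the
  optimal value of a quadratic bilevel problem is complete for~$\EAR$, the
  class of the existential-universal theory of the reals. This holds even if
  the leader controls a single variable and if, for each value of it, the
  lower level has a compact convex feasible set, a Slater point, and a unique
  solution that satisfies LICQ and strict complementarity. It is just as hard
  to check ex post whether a given $\eps$-feasible solution is close to an
  exact one. The best previous lower bound was $\Sigma_2^p$-hardness for
  general polynomial bilevel problems. We further show that convex lower
  levels lead to $\ER$-completeness, which answers a question of Beck,
  Bienstock, Schmidt, and Th\"urauf, and that linearly constrained lower
  levels lead to completeness for $\ER$ with an NP oracle. As a by-product,
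  deciding whether a real algebraic set has an isolated point is
  $\EAR$-complete.
\end{abstract}

\keywords{Bilevel optimization, Nonconvex lower levels, Approximate
  feasibility, Theory of the reals}
\subjclass[2020]{90C26, 90C60, 68Q17, 14P10}

\maketitle

\section{Introduction}
\label{sec:intro}

The complexity of bilevel problems with linear data is well understood. With
continuous variables, they are NP-hard \citep{Jeroslow,Hansen} and belong to NP
\citep{Buchheim}, and they remain NP-complete with a single upper-level
variable \citep{SC25}. With integer variables, they are $\Sigma_2^p$-complete,
even for a fixed number of upper-level variables \citep{SC26}.

Much less is known for continuous and nonconvex lower levels. Global methods
exist, but they solve the lower level only up to a tolerance; see, e.g.,
\citet{Mitsos} and \citet{Kleniati}. For the related question of stability, we
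refer to \citet{Royset} and \citet{Lefebvre}. \citet{Bolte} prove that
polynomial bilevel optimization is $\Sigma_2^p$-hard. To the best of our
knowledge, this is the strongest lower bound in the bilevel literature.

\citet{Beck} show that tolerances matter. Their example has a convex
lower-level feasible set and unique solutions, and it satisfies Slater's
condition, the linear independence constraint qualification (LICQ), and strict
complementarity. Nevertheless, a doubly exponentially small tolerance causes an
arbitrarily large error. They ask whether convex lower levels are immune to
this effect, and they suggest ex-post checks to detect wrong answers. An
example leaves open whether a better method, or such a check, can remove the
difficulty. The main message of this paper is as follows.

\begin{quote}
  \emph{Bilevel problems with all of these properties and with only one
    upper-level variable are as hard to approximate as arbitrary polynomial
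    bilevel problems are to decide exactly. Checking a computed solution ex
    post is not any easier.}
\end{quote}

More precisely, both tasks are complete for the class~$\EAR$. The example of
\citet{Beck} has two nonlinear ingredients, namely convex quadratic constraints
and a nonconvex quadratic objective. We also determine what each of them
contributes on its own; see Table~\ref{tab:results}.

\begin{table}[ht]
  \caption{Complexity of bilevel problems by type of lower level. All entries
    are completeness results. The NP entry is classical.}
  \label{tab:results}
  \begin{tabular}{lll}
    \hline
    Objective & Linear constraints & Convex quadratic constraints \\
    \hline
    convex quadratic & $\NP$ & $\ER$ (Theorem~\ref{thm:convex}) \\
    nonconvex quadratic & $\ERNP$ (Theorem~\ref{thm:linear})
      & $\EAR$ (Theorem~\ref{thm:main}) \\
    \hline
  \end{tabular}
\end{table}

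With many upper-level variables and no regularity requirements,
$\EAR$-hardness follows readily from the normal forms of \citet{SS}. The
difficulty lies in the single variable and in the uniqueness of the follower's
response. \citet{SC25} store a Boolean vector in the digits of one variable.
This does not carry over to a real vector, which may have to hit a ball of
doubly exponentially small radius at an unknown place. Instead, we confine the
vector to the finitely many zeros of an explicit polynomial system. The leader
announces one linear projection of a zero, and the follower recovers the zero
from it. Between any two such announcements, the follower's solution retracts
to the origin, so that it never jumps.

Several ingredients are borrowed. Chains of convex squaring constraints are
used by \citet{Bienstock} and \citet{Beck}, and \citet{EY} turn doubly
exponentially small gaps into constant ones by repeated square roots. The
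replacement of generic parameters by rapidly decreasing numbers follows
\citet{Koiran} and \citet{BC}. Critical points of perturbed polynomials and
separating linear forms are standard tools \citep{BPR}. Our finiteness lemma
is a variant of the theorem of \citet{DL} that semialgebraic functions have
small subdifferentials.

Section~\ref{sec:problem} contains the setting and two tools. We construct the
finite set of candidates in Section~\ref{sec:candidates} and address it by one
variable in Section~\ref{sec:single}. The main theorems follow in
Section~\ref{sec:main}. Sections~\ref{sec:convex} and~\ref{sec:linear} treat
convex and linearly constrained lower levels, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

We study the optimistic bilevel problem
\begin{equation}
  \label{eq:upper}
  \max_{x,y} \quad F(x,y) \quad \st \quad x \in [-1,1]^{n_x}, \ y \in S(x),
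\end{equation}
in which $F$ is affine and $S(x)$ is the solution set of
\begin{equation}
  \label{eq:lower}
  \min_{y} \quad f(x,y) \quad \st \quad g_i(x,y) \leq 0,
  \quad i \in \{1,\dots,n_g\}.
\end{equation}
All data are rational, $f$ and the $g_i$ are polynomials of degree at most two,
and the $g_i$ are convex in~$(x,y)$. We assume that the feasible set
of~\eqref{eq:lower} is non-empty and bounded for every $x \in [-1,1]^{n_x}$.
Unless all $g_i$ are affine, we also assume that it has a Slater point for
every such~$x$. There are no coupling constraints.

\begin{definition}
  An instance is \emph{regular} if $S(x)$ is a single point for every
  $x \in [-1,1]^{n_x}$, if LICQ and strict complementarity hold at this point,
  and if Problem~\eqref{eq:upper} has a unique solution.
\end{definition}

\begin{definition}
  A point $y$ is an \emph{$\eps$-solution} of~\eqref{eq:lower} if it satisfies
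  the linear constraints exactly, violates the nonlinear ones by at
  most~$\eps$, and has an objective value that is no larger than the exact
  optimal value.
\end{definition}

\subsection{Complexity Classes}

The classes $\ER$ and $\EAR$ consist of the problems that reduce in polynomial
time to deciding sentences $\exists \xi \, \Phi(\xi)$ and
$\exists \xi \, \forall \eta \, \Phi(\xi,\eta)$, respectively. Here, $\xi$
and~$\eta$ are real vectors and $\Phi$ is a Boolean combination of polynomial
inequalities. We have $\NP \subseteq \ER$ and
$\ER \cup \Sigma_2^p \subseteq \EAR \subseteq \mathrm{PSPACE}$. By
Corollary~1.3 of \citet{SS}, it is $\EAR$-complete to decide sentences of the
form
\begin{equation}
  \label{eq:sentence}
  \Psi: \qquad \exists \xi \in [-1,1]^n \ \ \forall \eta' \in [-1,1]^{m'}:
  \ \Phi(\xi,\eta'),
\end{equation}
where $\Phi$ is built from weak inequalities by $\wedge$ and~$\vee$.

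\begin{definition}
  \label{def:complete}
  A family of instances is \emph{$\mathcal{C}$-complete} if the following
  holds.
  \begin{enumerate}
  \item[(a)] On this family, the question whether some feasible point
    of~\eqref{eq:upper} has $F \geq 1$ reduces to a problem
    in~$\mathcal{C}$.
  \item[(b)] Every problem in $\mathcal{C}$ reduces to instances of the family
    such that some feasible point has $F \geq 1$ if the answer is yes, and all
    feasible points have $F \leq 0$ otherwise.
  \end{enumerate}
\end{definition}

Since $F$ can be scaled, (b) is a statement about approximation with any
prescribed additive error. For every polynomial bilevel problem, the question
in~(a) has the form $\exists (x,y) \, \forall y'$ and thus belongs to~$\EAR$.

\subsection{Small and Generic Parameters}

A statement $\Pi(\pi_1,\dots,\pi_k)$ about positive parameters holds
\emph{eventually} if
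\[
  \exists \bar\pi_1 > 0 \ \ \forall \pi_1 \in (0,\bar\pi_1) \ \cdots \
  \exists \bar\pi_k > 0 \ \ \forall \pi_k \in (0,\bar\pi_k): \
  \Pi(\pi_1,\dots,\pi_k).
\]
To prove such a statement, we fix the parameters in order and impose finitely
many smallness conditions on each. For a block of consecutive parameters, we
may also require that it avoids a given semialgebraic set with empty interior,
which may depend on the earlier parameters. Indeed, such a set lies in the zero
set of a nonzero polynomial, and this polynomial remains nonzero for all but
finitely many values of its first variable. We then say that the block is
chosen \emph{small and generic}.

Two generic properties are used. First, a generic vector is a regular value of
a given polynomial map by Sard's theorem. Second, let $P$ be semialgebraic, and
let $P(u) + b^\top u$ attain its minimum for all~$b$. Then, the minimizer is
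unique for generic~$b$. This is because every minimizer is a supergradient of
the concave optimal-value function, which is differentiable almost everywhere.

The following known principle makes the parameters explicit. We include a proof
in Appendix~\ref{app:parameters}.

\begin{lemma}
  \label{lem:parameters}
  Let $\Pi$ be a first-order formula over the reals with rational coefficients
  and a bounded number of quantifier blocks. There is a number~$N_0$, given by
  a fixed polynomial in the length of~$\Pi$, with the following property. If
  $\Pi$ holds eventually, then it holds for $\pi_i = 2^{-2^{iN}}$,
  $i \in \{1,\dots,k\}$, for every $N \geq N_0$.
\end{lemma}

\subsection{Squaring Programs}

A \emph{squaring program} with input $u \in \R^r$ is a list of rational affine
functions $\ell_k(u,h_1,\dots,h_{k-1})$, $k \in \{1,\dots,K\}$. We require that
their linear parts have $1$-norm at most~$1$ and that $|\ell_k| \leq 1/2$ holds
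on $D = [-2,2]^r \times [0,1/2]^K$. The program defines the values
$\bar h_k(u) = \ell_k(u,\bar h(u))^2$. It \emph{computes}~$P$ if
$P(u) = \ell(u,\bar h(u))$ for a given rational affine function~$\ell$. We
denote the $1$-norm of the linear part of~$\ell$ by~$\Lambda$. The convex
relaxation of the program reads
\begin{equation}
  \label{eq:relax}
  \ell_k(u,h)^2 \leq h_k \leq \tfrac12, \quad k \in \{1,\dots,K\},
\end{equation}
and has the slacks $\sigma_k = h_k - \ell_k(u,h)^2$.

\begin{lemma}
  \label{lem:programs}
  \begin{enumerate}
  \item[(a)] Let $P$ be a rational polynomial of bounded degree in~$u$ and in
    the numbers $2^{-2^j}$, $j \in \{1,\dots,J\}$. A squaring program that
    computes~$P$ can be found in time polynomial in $J$ and the size of~$P$.
  \item[(b)] On $[-2,2]^r$, the map $\bar h$ takes values in $[0,1/4]^K$ and is
    $1$-Lipschitz in the $\infty$-norm. If $u \in [-2,2]^r$ and $h$
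    satisfies~\eqref{eq:relax}, then
    \[
      |h_k - \bar h_k(u) - \sigma_k| \leq \sum_{j<k} \sigma_j
      \quad \text{and} \quad
      |\ell(u,h) - P(u)| \leq \Lambda \sum_{k=1}^K \sigma_k.
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) The choice $\ell_1 = 1/2$ and $\ell_{j+1} = h_j$ gives
  $\bar h_j = 2^{-2^j}$. Call a linear form short if its $1$-norm is at most
  $1/2$ and its absolute value on~$D$ is at most~$1/4$. The forms $u_i/8$ and
  $h_j/2$ are short. Given short forms $A$ and~$B$, we append $A+B$ and $A-B$
  to the program, with new variables $h'$ and~$h''$. Then, $(h'-h'')/4$ is
  short and evaluates to~$AB$. This yields a constant multiple of every
  monomial.

  (b) For $(u,h)$ and $(u',h')$ in~$D$, we have
  \[
    |\ell_k(u,h)^2 - \ell_k(u',h')^2|
    \leq \max \Bigl\{ \|u-u'\|_\infty, \ \max_{j<k} |h_j - h'_j| \Bigr\}.
  \]
  All claims follow from this by induction on~$k$.
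\end{proof}

\section{Finitely Many Candidates}
\label{sec:candidates}

Let a sentence $\Psi$ as in~\eqref{eq:sentence} be given. In this and the next
section, we choose the parameters
\[
  \alpha, \ \beta, \ c, \ \gamma, \ a, \ b, \ \kappa, \ \delta, \ \theta, \
  \zeta, \ \omega
\]
in this order, where $c$, $a$, $b$, and $\kappa$ are vectors. All polynomials
that we construct have bounded degree in the variables and the parameters, and
they can be computed from~$\Psi$ in polynomial time. Norms without an index are
Euclidean.

\subsection{A Normal Form}

We write the atoms of $\Phi$ as ``term $\geq 0$'' and replace $\wedge$ by
$\min$ and $\vee$ by $\max$. This gives a continuous expression~$e$ such that
$\Phi$ is equivalent to $e \geq 0$. Next, we describe the condition
\begin{equation}
  \label{eq:refuted}
  \exists \eta' \in [-1,1]^{m'}: \ e(\xi,\eta') \leq -\alpha
\end{equation}
by quadratic equations. To this end, we introduce a variable for every
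subexpression and a squared slack for every inequality. For instance,
$\nu_1 = \min\{\nu_2,\nu_3\}$ becomes $(\nu_1-\nu_2)(\nu_1-\nu_3) = 0$ and
$\nu_2+\nu_3-2\nu_1 = \nu_4^2$. Let $p(\xi,\nu)$ be the sum of the squared
residuals, where $\nu$ collects $\eta'$ and all new variables. Then,
\eqref{eq:refuted} holds if and only if $p(\xi,\cdot)$ has a zero. For
$\alpha \leq 1$ and $\xi \in [-1,1]^n$, all zeros satisfy $\|\nu\|^2 \leq R-1$
for an integer~$R$ of polynomial size.

With new variables $\nu_0 \in \R$ and $\lambda = (\lambda_0,\dots,\lambda_n)$,
we set $\eta = (\nu,\nu_0,\lambda) \in \R^m$ and
\begin{equation}
  \label{eq:q}
  q(\xi,\eta) = p(\xi,\nu) \Bigl( 1 - \sum_{i=1}^n \lambda_i^2 \xi_i^2 \Bigr)^2
  + \bigl( \|\lambda\|^2 - 1 \bigr)^2 + \bigl( \|\eta\|^2 - R \bigr)^8.
\end{equation}
All three summands are non-negative, and $q$ equals $\|\eta\|^{16}$ plus terms
of smaller total degree in~$(\xi,\eta)$. Hence,
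\[
  \varphi(\xi) = \min_{\eta \in \R^m} q(\xi,\eta) \geq 0
\]
is continuous, and the minimizers are locally uniformly bounded.

If $|\xi_i| \geq 1$ for some~$i$, then a unit vector $\lambda$ with
$\lambda_i = 1/\xi_i$ and support in $\{0,i\}$ shows $\varphi(\xi) = 0$. If
$\xi \in (-1,1)^n$, the factor next to~$p$ is positive for all unit
vectors~$\lambda$. In this case, $\varphi(\xi) = 0$ is equivalent
to~\eqref{eq:refuted}. If $\Psi$ is true, continuity shows that
\eqref{eq:refuted} fails at some point of $(-1,1)^n$. If $\Psi$ is false, then
$\max_\xi \min_{\eta'} e < 0$, and \eqref{eq:refuted} holds on the entire box
for small~$\alpha$.

\begin{result}
  \label{res:normal}
  For small $\alpha$, the function $\varphi$ vanishes outside of $(-1,1)^n$,
  and $\Psi$ is true if and only if $\varphi^* = \max \varphi$ is positive.
\end{result}

We now fix $\beta < 1/20$. If $\Psi$ is true, we also require
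$\beta < \varphi^*/2$.

\subsection{Critical Points}

For $c \in \R^n$, let $V_c$ be the set of all
$v = (\xi,\eta^0,\dots,\eta^n,\rho_0,\dots,\rho_n)$ that satisfy
\begin{subequations}
  \label{eq:critical}
  \begin{gather}
    \nabla_\eta q(\xi,\eta^k) = 0, \quad
    q(\xi,\eta^k) - q(\xi,\eta^0) = 0, \quad k \in \{0,\dots,n\},
    \label{eq:critical-a} \\
    \sum_{k=0}^n \rho_k^2 - 1 = 0, \quad
    c + \sum_{k=0}^n \rho_k^2 \, \nabla_\xi q(\xi,\eta^k) = 0.
    \label{eq:critical-b}
  \end{gather}
\end{subequations}
These equations do not require the $\eta^k$ to be global minimizers. They still
leave only finitely many possibilities for~$\xi$.

\begin{lemma}
  \label{lem:finite}
  \begin{enumerate}
  \item[(a)] Every local maximizer of $\varphi(\xi) + c^\top \xi$ is the
    $\xi$-part of a point of~$V_c$.
  \item[(b)] For generic~$c$, the points of $V_c$ have only finitely many
    different $\xi$-parts, and $V_c$ is compact.
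  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) By Danskin's theorem, the derivative of $\varphi$ at~$\xi$ in
  direction~$d$ is the minimum of $\nabla_\xi q(\xi,\eta)^\top d$ over the
  compact set of minimizers~$\eta$. If $-c$ were not in the convex hull of
  these gradients, strict separation would give an ascent direction for
  $\varphi(\xi) + c^\top \xi$. Carath\'eodory's theorem now
  yields~\eqref{eq:critical}.

  (b) Let $\tau(c,v) = q(\xi,\eta^0) + c^\top \xi$. Consider a $C^1$ curve of
  pairs $(c,v)$ with $v \in V_c$, and denote derivatives along it by dots.
  By~\eqref{eq:critical-a}, the derivative of $q(\xi,\eta^0)$ equals
  $\nabla_\xi q(\xi,\eta^k)^\top \dot\xi$ for every~$k$. Averaging with the
  weights $\rho_k^2$ and using~\eqref{eq:critical-b} shows that it equals
  $-c^\top \dot\xi$. Thus,
  \begin{equation}
    \label{eq:envelope}
    \dot\tau = \xi^\top \dot c.
  \end{equation}
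  Each $V_c$ has finitely many connected components, and any two points of a
  component are joined by a continuous path that is $C^1$ except at finitely
  many points. By~\eqref{eq:envelope}, $\tau(c,\cdot)$ thus takes finitely many
  values on~$V_c$.

  We apply $C^1$ cell decomposition \citep[Chapter~7]{vdD} to the semialgebraic
  set $\{(c,\tau(c,v)) : v \in V_c\}$. It gives finitely many open cells
  $U \subseteq \R^n$ with dense union. Above each of them, the set consists of
  the graphs of $C^1$ functions $\tau_1 < \dots < \tau_l$, where $l \geq 0$.
  Let $U'$ be the semialgebraic set of those $c \in U$ for which some
  $v \in V_c$ satisfies
  \begin{equation}
    \label{eq:exception}
    \xi \notin \{\nabla \tau_1(c), \dots, \nabla \tau_l(c)\}.
  \end{equation}
  Suppose that $U'$ has an interior point. By semialgebraic choice
  \citep[Chapter~6]{vdD} and another cell decomposition, there is a $C^1$ map
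  $c \mapsto v(c) \in V_c$ that satisfies~\eqref{eq:exception} on an open ball.
  By continuity, $\tau(c,v(c)) = \tau_j(c)$ holds on this ball for one
  index~$j$. Then, \eqref{eq:envelope} gives $\xi(c) = \nabla \tau_j(c)$, which
  is a contradiction. Hence, each $U'$ has empty interior, which proves the
  finiteness claim. Finally, the critical points of $q(\xi,\cdot)$ are bounded
  for fixed~$\xi$, so that $V_c$ is compact.
\end{proof}

\subsection{A Nonsingular System}

Let $c$ be small and generic, and let $H_0(v)$ be the sum of the squared
residuals of~\eqref{eq:critical}. Its degree is at most~$32$. We define
\[
  H(v) = H_0(v) + \gamma \|v\|^{34} + a^\top v
  \quad \text{and} \quad
  W = \{v : \nabla H(v) = 0\},
\]
and we call the points of $W$ \emph{candidates}. Let $z = (v,\eta) \in \R^d$,
where $\eta \in \R^m$ is a further block of variables. We write
$q(z) = q(\xi,\eta)$, with $\xi$ taken from~$v$, as well as
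\[
  q_b(z) = q(z) + b^\top \eta, \quad
  E(z) = \bigl( \nabla H(v), \ \nabla_\eta q_b(z) \bigr), \quad
  Z = \{z : E(z) = 0\}.
\]

A bound on $\|E(z)\|$ bounds~$v$ because of the leading term of~$H$, and it
then bounds~$\eta$ because of the leading term of~$q$. Hence, $E$ is proper.
For generic~$a$, the Hessian of~$H$ is nonsingular on~$W$, so that $W$ is
finite. For generic~$b$ and each of the finitely many $v \in W$, all critical
points of $q_b(v,\cdot)$ are nonsingular, and there is a unique global
minimizer~$\eta(v)$. We set $z_v = (v,\eta(v)) \in Z$. The Jacobian of~$E$ is
block triangular and thus nonsingular on~$Z$.

Suppose that $\Psi$ is true. Let $\xi^*$ maximize $\varphi(\xi) + c^\top \xi$
over $[-1,1]^n$. Since $c$ is small, we have
$\varphi(\xi^*) \geq \varphi^* - 2\|c\|_1 > \beta$. By
Result~\ref{res:normal}, $\xi^*$ is an interior point. By
Lemma~\ref{lem:finite}, the set $V^* = \{v \in V_c : \xi = \xi^*\}$ is
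non-empty, compact, and has positive distance from the rest of~$V_c$. We choose
a compact neighborhood~$O$ of~$V^*$ that contains no other point of~$V_c$ and
on which $\varphi(\xi) > \beta$ holds. The function~$H_0$ vanishes on~$V^*$ and
is positive on the boundary of~$O$. For small $\gamma$ and~$a$, the minimum
of~$H$ over~$O$ is therefore attained in the interior. This minimizer is a
candidate with $\varphi(\xi) > \beta$.

Suppose now that $\Psi$ is false. For each $v \in W$, the function
$q(\xi,\cdot)$ has a zero~$\eta^\circ$, and we get
$q(z_v) \leq b^\top (\eta^\circ - \eta(v))$. The right-hand side tends to zero
with~$b$ because $\eta(v)$ stays bounded. We have thus shown the following.

\begin{result}
  \label{res:system}
  Eventually, the map $E$ is proper, the sets $W$ and $Z$ are finite, and the
  Jacobian of~$E$ is nonsingular on~$Z$. If $\Psi$ is true, some $v \in W$
  satisfies $q(z_v) \geq \varphi(\xi) > \beta$. If $\Psi$ is false, all
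  $v \in W$ satisfy $q(z_v) < \beta^3$.
\end{result}

This already settles the complexity of detecting isolated points. The problem
is raised by \citet{SS} and listed as open, under the label A-Open3, by
\citet{Compendium}.

\begin{corollary}
  Deciding whether a real algebraic set has an isolated point is
  $\EAR$-complete. The same holds for semialgebraic sets.
\end{corollary}
\begin{proof}
  Membership follows from the definition of an isolated point. For hardness,
  let $Q(\xi,t,\eta) = t^{16} q(\xi,\eta/t)$. This is a polynomial with
  $Q(\xi,0,\eta) = \|\eta\|^{16}$. Consider the set of all $(v,t,\eta)$ with
  $\nabla H(v) = 0$ and $Q(\xi,t,\eta) = 0$. Its fiber above $v \in W$ is the
  origin if $\varphi(\xi) > 0$, and it is a union of lines otherwise. By
  Results~\ref{res:normal} and~\ref{res:system}, it eventually holds that the
  set has an isolated point if and only if $\Psi$ is true. We apply
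  Lemma~\ref{lem:parameters} to this equivalence. The resulting parameter
  values are generated by additional variables with $h_1 = 1/4$ and
  $h_{j+1} = h_j^2$.
\end{proof}

\section{A Single Upper-Level Variable}
\label{sec:single}

\subsection{Addressing the Candidates}

We choose $\kappa$ small and generic, so that the numbers $\kappa^\top v$,
$v \in W$, are pairwise distinct and lie in $(-\beta,\beta)$. They serve as
addresses of the candidates. Next, we choose $\delta$ so small that
$\delta |q_b| < 1$ holds on~$Z$ and that the intervals
\[
  I_v = \bigl\{ x \in \R : |x - \kappa^\top v| \leq 2\sqrt{\delta} \bigr\},
  \quad v \in W,
\]
are pairwise disjoint subsets of $(-\beta,\beta)$. For $x \in [-1,1]$, let
\[
  \psi(x,z) = (x - \kappa^\top v)^2 - \delta + \delta^2 q_b(z).
\]
By~\eqref{eq:q}, there is a constant $C > 0$ with $\psi \geq -C$ everywhere.
Moreover, $\psi(\kappa^\top v, z_v) < 0$ holds for all $v \in W$. There is also
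a constant $\Gamma \in (0,\delta]$ such that all $\bar z = (v,\eta) \in Z$
satisfy
\begin{subequations}
  \begin{align}
    \psi(x,\bar z) & \geq 2\Gamma && \text{if } x \notin I_v,
    \label{eq:gap-a} \\
    \psi(x,\bar z) & \geq \psi(x,z_v) + 2\Gamma && \text{if } \bar z \neq z_v.
    \label{eq:gap-b}
  \end{align}
\end{subequations}
For~\eqref{eq:gap-b}, note that the difference
$\delta^2 (q_b(\bar z) - q_b(z_v))$ is positive and does not depend on~$x$. We
now define
\[
  M(x,z) = \|E(z)\|^2 + \theta \, \psi(x,z) + \theta^2 \|z\|^{68}
  \quad \text{and} \quad
  \mu(x) = \min_{z \in \R^d} M(x,z).
\]
The first two summands have degree at most~$66$ in~$z$, and we have
$\mu \geq -C\theta$.

Before fixing~$\theta$, we choose pairwise disjoint closed balls $B(\bar z)$
around the points $\bar z \in Z$. By Result~\ref{res:system}, they can be taken
so small that
\begin{itemize}
\item the Hessian of $\|E\|^2$ is positive definite on $B(\bar z)$,
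\item $|\psi(x,z) - \psi(x,\bar z)| < \Gamma$ holds for all $z \in B(\bar z)$
  and $x \in [-1,1]$, and
\item the strict bounds on $q(z_v)$ in Result~\ref{res:system} hold on all of
  $B(z_v)$.
\end{itemize}
For small~$\theta$, the following then holds for all $x \in [-1,1]$ and
$v \in W$.
\begin{enumerate}
\item[(i)] The function $M(x,\cdot)$ is strictly convex on each ball.
\item[(ii)] Every $z$ with $M(x,z) \leq 0$ lies in one of the balls. Indeed,
  such a point satisfies $\|E(z)\|^2 \leq C\theta$, and $E$ is proper.
\item[(iii)] We have $\theta \|z_v\|^{68} < \Gamma$ and
  $M(\kappa^\top v, z_v) < 0$.
\item[(iv)] We have $\sqrt{C\theta} \max\{1,\|z\|_\infty\} \leq \beta$ on all
  balls.
\end{enumerate}

Suppose that $\mu(x) < 0$, and let $z$ be a minimizer. By~(ii), it lies in a
ball $B(\bar z)$ with $\bar z = (v,\eta)$. From $\psi(x,z) < 0$, we get
$\psi(x,\bar z) < \Gamma$, so that \eqref{eq:gap-a} implies $x \in I_v$. Hence,
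$x$ determines~$v$. If $\bar z \neq z_v$, then \eqref{eq:gap-b} and~(iii) give
\[
  M(x,z) \geq \theta \, \psi(x,z)
  > \theta \bigl( \psi(x,z_v) + \Gamma \bigr) > M(x,z_v),
\]
which is impossible. All minimizers thus lie in $B(z_v)$, and there is only one
by~(i). Finally, (iii) shows that $\mu$ is negative at every address.

\begin{result}
  \label{res:address}
  If $\mu(x) < 0$, then $|x| < \beta$ and $M(x,\cdot)$ has a unique
  minimizer~$z(x)$. If $\Psi$ is true, there is an $x^\circ$ with
  $\mu(x^\circ) < 0$ and $q(z(x^\circ)) > \beta$. If $\Psi$ is false, then
  $q(z(x)) < \beta^3$ holds whenever $\mu(x) < 0$.
\end{result}

\subsection{Removing the Jumps}

The minimizer of $M(x,\cdot)$ may still jump from one candidate to the next,
but only where $\mu(x) \geq 0$. We collapse all of these responses to one
point. For $t \in \R$ and $w \in \R^d$, consider the polynomials
\[
  \hat M(x,t,w) = t^{68} M(x,w/t)
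  \quad \text{and} \quad
  \hat q(t,w) = t^{16} q(w/t).
\]
They satisfy $\hat M(x,0,w) = \theta^2 \|w\|^{68}$, $\hat q \geq 0$, and
$\hat q(0,0) = 0$. We minimize
\[
  P_0(x,t,w) = (3+t) \bigl( t^{70} + \hat M(x,t,w) \bigr)
\]
over $(t,w) \in [-2,2]^{d+1}$. For $t \neq 0$, we have
\begin{equation}
  \label{eq:chi}
  P_0(x,t,w) \geq \chi(t), \quad \text{where} \quad
  \chi(t) = (3+t) \, t^{68} \bigl( t^2 + \mu(x) \bigr).
\end{equation}

If $\mu(x) \geq 0$, then $P_0$ is positive except at the origin, which is thus
the unique minimizer. If $\mu(x) < 0$, equality holds in~\eqref{eq:chi} exactly
for $w = t z(x)$. The function~$\chi$ is negative exactly for
$0 < |t| < |\mu(x)|^{1/2}$, and $\chi(t) < \chi(-t)$ holds for positive~$t$ in
this range. Moreover, $\log(-\chi)$ is strictly concave on
$(0,|\mu(x)|^{1/2})$. Hence, $\chi$ has a unique minimizer $t(x) > 0$, and the
unique minimizer of~$P_0$ is $(t(x), t(x) z(x))$. In both cases, we denote the
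minimizer by $(t(x),w(x))$. By~(iv), its $\infty$-norm is at most~$\beta$, and
the minimum is at least $-4\beta^{70} \geq -\beta$.

\subsection{Amplifying the Answer}

With one more variable $s \in [-2,2]$, let
\begin{equation}
  \label{eq:P}
  P(x,t,w,s) = P_0(x,t,w) + \Bigl( (s - \omega x)
  \bigl( \hat q(t,w) + \beta^2 t^{16} + \zeta \bigr) - \hat q(t,w) \Bigr)^2,
\end{equation}
where $\zeta, \omega \leq \beta$. For given $(x,t,w)$, the square vanishes for
exactly one~$s$, and this value lies in $(-2,2)$. Thus, $P(x,\cdot)$ has the
unique minimizer $(t(x),w(x),s(x))$ with $s(x) = \omega x + s_0(x)$. Here,
$s_0(x) = 0$ if $\mu(x) \geq 0$, and
\[
  s_0(x) = \frac{q(z(x))}{q(z(x)) + \beta^2 + \zeta \, t(x)^{-16}} \in [0,1)
\]
otherwise. A unique minimizer over a fixed compact set depends continuously
on~$x$. Hence, $s_0$ is continuous, and it does not depend on~$\omega$. For
generic~$\omega$, the function $s$ therefore has a unique maximizer~$x^*$ on
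$[-1,1]$.

If $\Psi$ is false, Result~\ref{res:address} gives $s_0 \leq \beta$. If $\Psi$
is true, we require $\zeta \leq \beta^2 t(x^\circ)^{16}$ and obtain
$s_0(x^\circ) \geq 1/(1+2\beta) \geq 1 - 2\beta$. It follows that
$s(x^*) \geq 1 - 3\beta$. In particular, $s_0(x^*) > 0$, so that
$|x^*| < \beta$.

\begin{result}
  \label{res:final}
  Eventually, the following statements hold.
  \begin{enumerate}
  \item[(a)] For every $x \in [-1,1]$, the function $P(x,\cdot)$ has a unique
    minimizer on $[-2,2]^{d+2}$. It satisfies
    $\|(t(x),w(x))\|_\infty \leq \beta$ and $|s(x)| < 2$, and the minimum is at
    least~$-\beta$.
  \item[(b)] The function $s$ has a unique maximizer $x^*$ on $[-1,1]$.
  \item[(c)] If $\Psi$ is true, then $|x^*| \leq \beta$ and
    $|s(x^*) - 1| \leq 3\beta$. If $\Psi$ is false, then $|s(x)| \leq 2\beta$
    for all $x \in [-1,1]$.
  \end{enumerate}
\end{result}

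\section{Exact Solutions and $\eps$-Solutions}
\label{sec:main}

It remains to turn the polynomial~$P$ into a quadratic lower level.

\begin{theorem}
  \label{thm:main}
  The regular instances of Problem~\eqref{eq:upper} with $n_x = 1$ and a
  concave lower-level objective are $\EAR$-complete.
\end{theorem}
\begin{proof}
  Membership has been noted after Definition~\ref{def:complete}. For hardness,
  let $\Psi$ be given. Statements (a)--(c) of Result~\ref{res:final} only refer
  to $P$, $\beta$, and~$\Psi$. They form a first-order formula in the
  parameters that has polynomial length and a bounded number of quantifier
  blocks. By Lemma~\ref{lem:parameters}, they hold if the $i$th parameter is
  set to $2^{-2^{iN}}$ for a polynomially bounded~$N$. We may assume
  $\beta < 1/20$.

  Lemma~\ref{lem:programs} provides a squaring program that computes~$P$ from
  $u = (x,t,w,s)$. The follower controls $y = (t,w,s,h)$ and solves
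  \begin{subequations}
    \label{eq:follower}
    \begin{align}
      \min_y \quad & f(x,y) = \ell(u,h)
        + (\Lambda+1) \sum_{k=1}^K \bigl( h_k - \ell_k(u,h)^2 \bigr) \\
      \st \quad & \ell_k(u,h)^2 \leq h_k \leq \tfrac12,
        \quad k \in \{1,\dots,K\}, \\
      & (t,w,s) \in [-2,2]^{d+2}.
    \end{align}
  \end{subequations}
  The objective is concave, and the constraints are convex in~$(x,y)$. The
  point with $(t,w,s) = 0$ and $h_k = 1/3$ for all~$k$ is a Slater point for
  every~$x$. By Lemma~\ref{lem:programs}(b), all feasible points satisfy
  \begin{equation}
    \label{eq:penalty}
    P(u) + \sum_{k=1}^K \sigma_k \leq f(x,y)
    \leq P(u) + (2\Lambda+1) \sum_{k=1}^K \sigma_k.
  \end{equation}
  Hence, the unique solution consists of the minimizer of $P(x,\cdot)$ and of
  $h = \bar h(u)$. We verify LICQ and strict complementarity in
  Appendix~\ref{app:licq}. The leader maximizes $F = 4s - 2$. By
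  Result~\ref{res:final}, the solution is unique. The optimal value is at
  least~$1$ if $\Psi$ is true and at most~$0$ otherwise.
\end{proof}

For linear bilevel problems, \citet{Beck} prove that nearly feasible points are
close to feasible ones. In our setting, it is $\EAR$-complete to decide whether
this is the case for a given point.

\begin{theorem}
  \label{thm:expost}
  Given $\Psi$ and a rational $\eps \in (0,1/10]$, one can compute in
  polynomial time a regular instance with $n_x = 1$ and a rational
  $\eps$-solution~$\hat y$ of the lower level for $\hat x = 0$ such that the
  following holds in the $\infty$-norm.
  \begin{enumerate}
  \item[(a)] If $\Psi$ is true, then $(\hat x,\hat y)$ has distance at
    most~$2\eps$ from the optimal solution of Problem~\eqref{eq:upper}.
  \item[(b)] If $\Psi$ is false, then $(\hat x,\hat y)$ has distance at
    least~$1/2$ from every feasible point of Problem~\eqref{eq:upper}.
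  \end{enumerate}
  In particular, deciding whether such a pair is within distance~$1/4$ of the
  bilevel feasible set is $\EAR$-complete.
\end{theorem}
\begin{proof}
  We use the instance~\eqref{eq:follower} with $N$ so large that
  $\beta \leq \eps/10$. Let $\hat u = (0,0,0,1)$. From~\eqref{eq:P}, we get
  $P(\hat u) = \zeta^2 \leq \beta$. Choose $j \geq 2$ minimal with
  $(2\Lambda+1) K 2^{-j} \leq \eps/2$. For $k = 1,\dots,K$, let $\hat h_k$ be
  $\ell_k(\hat u,\hat h)^2$ rounded up to a multiple of~$2^{-j}$. The resulting
  point is feasible, and its objective value is at most $\beta + \eps/2$
  by~\eqref{eq:penalty}.

  We now decrease $\hat h_K$ by~$\eps$ and call the result~$\hat y$. The
  variable~$h_K$ does not occur in any~$\ell_k$, and its coefficient in~$f$ is
  at least~$1$. Thus, only the last quadratic constraint can be violated, by at
  most~$\eps$, and $f(0,\hat y) \leq \beta - \eps/2 \leq -\beta$. By
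  Result~\ref{res:final}(a), $\hat y$ is an $\eps$-solution.

  If $\Psi$ is true, the optimal $u^*$ satisfies
  $\|u^* - \hat u\|_\infty \leq 3\beta$. Lemma~\ref{lem:programs}(b) then bounds
  the total distance by $3\beta + \eps/2 + \eps \leq 2\eps$. If $\Psi$ is
  false, the $s$-components differ by at least $1 - 2\beta$. Finally, the
  existence of a nearby bilevel feasible point is a sentence of the form
  $\exists (x,y) \, \forall y'$.
\end{proof}

\begin{remark}
  Large coefficients are not the cause of these results. If linear equations
  are admitted in the lower level, every rational affine function can be
  generated by polynomially many equations with coefficients in $\{0,\pm 1\}$,
  using repeated copying and addition. These equations form a nonsingular
  system in the new variables, so that regularity is preserved. After enlarging
  $\Lambda + 1$ to a square number, all data can thus be taken from
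  $\{0,\pm 1\}$.
\end{remark}

\section{Analysis of the Convex Case}
\label{sec:convex}

We now turn to the question of \citet{Beck} whether convex lower levels can be
ill-behaved. A variation of their example shows that they can. Let the leader
maximize $16 y_1 - x$ over $x \in [-1,1]$, and let the follower solve
\[
  \min_{y \in [0,1/2]^n} \quad y_n \quad \st \quad
  y_1 \geq \frac{2+x}{8}, \quad y_i^2 \leq y_{i+1}, \ i \in \{1,\dots,n-1\}.
\]
The exact response has $y_1 = (2+x)/8$, so that $x = 1$ is optimal with
value~$5$. For $\eps \geq 2^{-2^{n-1}}$, the point with $y_i = 2^{-2^{i-1}}$
for $i < n$ and $y_n = 0$ is an $\eps$-solution with the smallest possible
objective value. The leader then chooses $x = -1$ and obtains the value~$9$.

The next theorem shows that this cannot be repaired by any method that produces
certificates checkable in polynomial time, unless $\NP = \ER$.

\begin{theorem}
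  \label{thm:convex}
  The instances in which $f(x,\cdot)$ is convex are $\ER$-complete. This
  remains true for regular instances in which $f$ is linear and does not depend
  on~$x$.
\end{theorem}
\begin{proof}
  Membership follows by replacing the lower level with its KKT conditions.

  It is $\ER$-hard to decide whether quadratic polynomials have a common zero
  in the unit ball \citep[Lemma~3.9]{Schaefer}. We add a slack variable, sum
  the squares, and scale. This gives a quartic~$p$ with $0 \leq p \leq 1/4$ on
  $[-1,1]^n$, and the question is whether $p$ has a zero in this box. By
  Lemma~\ref{lem:parameters}, there is a polynomially bounded~$N$ such that
  $p \geq 2^{-2^N}$ holds on the box if it has none. Let
  \[
    J = N+2, \quad P(x) = p(x) + 2^{-2^J}, \quad
    s(x) = P(x)^{1/2^J} \in [1/2,1).
  \]
  At a zero of~$p$, we have $s = 1/2$. If there is no zero, we have
  $s \geq 2^{-1/4} > 0.84$ everywhere. For small and generic
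  $\omega \in \R^n$, we have $\|\omega\|_1 \leq 1/2$, and
  \begin{equation}
    \label{eq:leader-convex}
    6 - 8 s(x) + \omega^\top x
  \end{equation}
  has a unique maximizer on the box. Since $s$ is defined by a chain of $J$
  squarings, Lemma~\ref{lem:parameters} provides an explicit~$\omega$ with
  these properties. The maximum of~\eqref{eq:leader-convex} is at least~$1$ if
  $p$ has a zero and negative otherwise.

  We take a squaring program with input~$x$ that computes $P$ by means
  of~$\ell$ and $\omega^\top x$ by means of a second affine function~$\ell'$.
  Let $T \geq J$ be minimal with $\Lambda \, 2^{T+2-2^T} \leq 1/2$. The
  follower controls~$h$ as well as
  $a_0,\dots,a_{J-1},b_1,\dots,b_T \in [-1,1]$. With the abbreviations
  $a_J = \ell(x,h)$ and $b_0 = (1-a_0)/2$, the lower level reads
  \begin{subequations}
    \label{eq:follower-convex}
    \begin{align}
      \min_{h,a,b} \quad & f = b_T + \sum_{k=1}^K 2^{K-k} h_k \\
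      \st \quad & \ell_k(x,h)^2 \leq h_k \leq \tfrac12,
        && k \in \{1,\dots,K\}, \\
      & a_j^2 \leq a_{j+1}, && j \in \{0,\dots,J-1\}, \\
      & b_j^2 \leq b_{j+1}, && j \in \{0,\dots,T-1\}.
    \end{align}
  \end{subequations}
  The two chains imply $b_T \geq \vartheta(\ell(x,h))$ for the non-increasing
  function
  \[
    \vartheta(r) = \Bigl( \tfrac12 - \tfrac12 \min\{1, r^{1/2^J}\}
    \Bigr)^{2^T}, \quad r \geq 0.
  \]
  For $r \geq 2^{-2^J}$, its slope is at most
  $2^T \cdot 4^{1-2^T} \cdot 2^{2^J} \leq 2^{T+2-2^T}$ in absolute value. By
  Lemma~\ref{lem:programs}(b), every feasible point thus satisfies
  \begin{align*}
    b_T & \geq \vartheta \Bigl( P(x) + \Lambda \sum_k \sigma_k \Bigr)
      \geq \vartheta(P(x)) - \frac12 \sum_k \sigma_k, \\
    \sum_k 2^{K-k} \bigl( h_k - \bar h_k(x) \bigr)
      & \geq \sum_k 2^{K-k} \Bigl( \sigma_k - \sum_{j<k} \sigma_j \Bigr)
      = \sum_k \sigma_k.
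  \end{align*}
  Let $\bar f$ be the objective value of the feasible point with
  $h = \bar h(x)$, $a_0 = s(x)$, and both chains tight. Adding the two
  estimates gives
  \begin{equation}
    \label{eq:growth}
    f \geq \bar f + \frac12 \sum_k \sigma_k.
  \end{equation}
  Hence, every solution has $h = \bar h(x)$ and $b_T = \vartheta(P(x))$. This
  forces $a_0 = s(x)$ and makes both chains tight, so that the solution is
  unique. The leader's objective $F = 6 - 8a_0 + \ell'(x,h)$ therefore
  equals~\eqref{eq:leader-convex}. For LICQ and strict complementarity, we
  again refer to Appendix~\ref{app:licq}.
\end{proof}

\section{Analysis of the Linearly Constrained Case}
\label{sec:linear}

If all constraints are linear, the follower has a rational solution of
polynomial size for every rational~$x$ \citep{Vavasis}, and no feasibility
tolerance is needed. One might thus expect the bilevel problem to lie
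in~$\Sigma_2^p$. We show that this is false unless $\ER \subseteq \Sigma_2^p$.

Let $\ERNP$ be the class of problems that reduce to deciding sentences
\begin{equation}
  \label{eq:mixed}
  \exists \beta \in \{0,1\}^k: \quad p(\beta,\cdot) \text{ has a real zero and }
  \Theta(\beta,\cdot) \text{ is unsatisfiable},
\end{equation}
where $p$ is a polynomial of degree at most four and $\Theta$ is a 3-CNF
formula. The first condition can express any existential formula in~$\beta$
\citep[Lemma~1.6]{SS}, and the second one any coNP property of~$\beta$. Hence,
the class contains $\ER$ and~$\Sigma_2^p$. The name reflects that $\beta$ can
record the queries to an NP oracle together with the answers.

\begin{theorem}
  \label{thm:linear}
  The instances in which all $g_i$ are affine are $\ERNP$-complete.
\end{theorem}
\begin{proof}
  \emph{Hardness.} There are only finitely many~$\beta$ in~\eqref{eq:mixed}.
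  For small~$\pi$, each $p(\beta,\cdot)$ that has a zero thus has one with
  $\infty$-norm at most~$1/\pi$. Lemma~\ref{lem:parameters} gives an explicit
  such~$\pi$. We take a squaring program for $\pi^4 p(\beta,\xi/\pi)$. The
  leader controls $\beta \in [0,1]^k$, rescaled to $[-1,1]^k$, as well as $\xi$
  and~$h$. The first condition in~\eqref{eq:mixed} is then equivalent to the
  solvability of
  \begin{equation}
    \label{eq:equations}
    \beta_i = \beta_i^2 \ \text{ for all } i, \quad
    h_j = \ell_j(\beta,\xi,h)^2 \ \text{ for all } j, \quad
    \ell(\beta,\xi,h) = 0
  \end{equation}
  in the leader's box. After scaling, each of these equations has the form
  $B(x) = A(x)^2$ with affine functions that satisfy $|A| \leq 1$ on the box.

  For one such equation, consider the problem
  \[
    \min_{t,u} \quad u^2 - 2Au - Bt + 2t(1-t)
    \quad \st \quad 0 \leq t \leq 1, \ |u| \leq 1-t.
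  \]
  Writing $u = (1-t)u'$ with $|u'| \leq 1$ shows that the objective is at least
  $-(1-t)A^2 - tB + t(1-t)$, and this bound is attained for $t \in \{0,1\}$.
  Hence, $t$ is binary in every solution. The value $t = 1$ is optimal if and
  only if $B \geq A^2$, and $t = 0$ is optimal if and only if $B \leq A^2$. We
  give the follower two copies, with variables $t$ and~$t'$, and charge the
  leader $(1-t) + t'$. The charge can be zero if $B = A^2$, and it is at
  least~$1$ otherwise.

  The follower also minimizes $12 \sum_j \gamma_j (1-\gamma_j) - t_0$, where
  $\gamma$ collects the remaining variables of~$\Theta$, relaxed to $[0,1]$,
  and $t_0 \in [0,1]$. The constraints require the literals of each clause to
  sum to at least~$t_0$. This is always feasible with $t_0 = 0$. Let $\beta$ be
  binary. If $\Theta(\beta,\cdot)$ is satisfiable, all solutions have
  $t_0 = 1$. Otherwise, the rounding of~$\gamma$ violates a clause, which gives
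  $t_0 \leq 6 \sum_j \gamma_j (1-\gamma_j)$. The objective is then at
  least~$t_0$, and all solutions have $t_0 = 0$. We also charge the
  leader~$t_0$. The follower minimizes the sum of these independent objectives,
  and $F$ is $1$ minus the total charge. The optimal value is~$1$
  if~\eqref{eq:mixed} is true and at most~$0$ otherwise.

  \emph{Membership.} Let $Q$ be the Hessian of~$f$ and let $G$ be the
  constraint matrix, both with respect to~$y$. Call a row set~$I$ a basis if
  $\bigl[\begin{smallmatrix} Q & G_I^\top \\ G_I & 0 \end{smallmatrix}\bigr]$ is
  nonsingular. The stationary point of $f(x,\cdot)$ subject to
  $g_i(x,\cdot) = 0$, $i \in I$, is then an affine function $y_I(x)$ of
  polynomial size.

  As in \citet{Vavasis}, some solution of the lower level has this form. To see
  this, take a solution with an inclusion-maximal active set, and let $I$ be a
  maximal independent set of active rows. Then, $Q$ is positive semidefinite on
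  $\ker G_I$. If it were not definite, $f$ would be constant along a line in
  this affine space. By boundedness, a further constraint would become active
  on that line. Thus, $I$ is a basis. Consequently, a feasible $y$ lies
  in~$S(x)$ if and only if
  \begin{equation}
    \label{eq:all-bases}
    f(x,y) \leq f(x,y_I(x)) \quad
    \text{for all bases $I$ for which $y_I(x)$ is feasible.}
  \end{equation}

  Let $z(x,y) \in \R^d$ consist of $x$, all products $x_i x_j$, and $f(x,y)$.
  Let $\mathcal{A}$ be the set of affine functions on~$\R^d$ with integer
  coefficients of absolute value at most~$2^L$. For a polynomially bounded~$L$,
  all feasible points satisfy $\|z(x,y)\|_\infty < 2^L$, and
  Condition~\eqref{eq:all-bases} only depends on the signs of the functions
  in~$\mathcal{A}$ at $z(x,y)$.

  We certify these signs by rational points, in the spirit of \citet{FK}. The
  points at which each function in~$\mathcal{A}$ either vanishes or has the
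  same sign as at $z(x,y)$ form a polytope, whose vertices have polynomial
  size. By Carath\'eodory's theorem, there are vertices $z^0,\dots,z^d$, not
  necessarily distinct, of which $z(x,y)$ is a convex combination with positive
  weights. Hence, if there is a bilevel feasible point with $F \geq 1$, then
  there are rational points $z^0,\dots,z^d$ of polynomial size with the
  following properties.
  \begin{enumerate}
  \item[(i)] For some $x \in [-1,1]^{n_x}$ and some feasible $y$ with
    $F(x,y) \geq 1$, the point $z(x,y)$ is a convex combination of the $z^j$
    with positive weights.
  \item[(ii)] No function in $\mathcal{A}$ takes both a positive and a negative
    value on the~$z^j$, and the signs at their barycenter
    satisfy~\eqref{eq:all-bases}.
  \end{enumerate}
  Conversely, (i) and~(ii) imply that $z(x,y)$ has the same signs as the
  barycenter, so that $y \in S(x)$. Property~(i) is an existential formula in
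  the bits of the~$z^j$, and Property~(ii) is in coNP. This gives a sentence of
  the form~\eqref{eq:mixed}.
\end{proof}

In contrast to the previous sections, the hard instances here are not regular,
since the reduction relies on ties in the lower level.

\section{Conclusion}
\label{sec:conclusion}

We have determined the complexity of quadratic bilevel problems with a
continuous lower level. Neither a single upper-level variable, nor unique
solutions, nor the usual constraint qualifications, nor a large admissible
error make these problems easier than the entire class~$\EAR$. Hence, not even
an approximate single-level reformulation with polynomial constraints and
binary variables can be computed in polynomial time, unless $\EAR = \ER$. The
same applies to discretizations that lead to binary linear bilevel problems,
unless $\EAR = \Sigma_2^p$. A reliable ex-post check faces the same barrier.
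Convexity of the lower level removes the universal quantifier, but the problem
remains $\ER$-hard to approximate.

Two questions remain open. First, the instances of Theorem~\ref{thm:main} do
not satisfy the second-order sufficient condition where the follower answers
with $(t,w) = 0$. We do not know whether the theorem survives if this condition
is required for all~$x$. Second, Theorem~\ref{thm:convex} uses many upper-level
variables, and we do not know whether one variable suffices in the convex case.

\begin{thebibliography}{99}

\bibitem[Basu et~al.(2006)]{BPR}
S.~Basu, R.~Pollack, and M.-F. Roy (2006).
\emph{Algorithms in Real Algebraic Geometry}. 2nd ed. Springer.

\bibitem[Beck et~al.(2023)]{Beck}
Y.~Beck, D.~Bienstock, M.~Schmidt, and J.~Th\"urauf (2023).
On a computationally ill-behaved bilevel problem with a continuous and
nonconvex lower level. \emph{J. Optim. Theory Appl.} 198, 428--447.
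arXiv:2202.01033.

\bibitem[Bienstock et~al.(2021)]{Bienstock}
D.~Bienstock, A.~Del~Pia, and R.~Hildebrand (2021).
Complexity, exactness, and rationality in polynomial optimization.
In: \emph{IPCO 2021}, 58--72.

\bibitem[Bolte et~al.(2024)]{Bolte}
J.~Bolte, Q.-T. Le, E.~Pauwels, and S.~Vaiter (2024).
Geometric and computational hardness of bilevel programming. arXiv:2407.12372.

\bibitem[Buchheim(2023)]{Buchheim}
C.~Buchheim (2023).
Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based
reformulations. \emph{Oper. Res. Lett.} 51, 618--622.

\bibitem[B\"urgisser and Cucker(2009)]{BC}
P.~B\"urgisser and F.~Cucker (2009).
Exotic quantifiers, complexity classes, and complete problems.
\emph{Found. Comput. Math.} 9, 135--170.

\bibitem[van~den Dries(1998)]{vdD}
L.~van~den Dries (1998).
\emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

\bibitem[Drusvyatskiy and Lewis(2013)]{DL}
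D.~Drusvyatskiy and A.~S. Lewis (2013).
Semi-algebraic functions have small subdifferentials.
\emph{Math. Program.} 140, 5--29.

\bibitem[Etessami and Yannakakis(2010)]{EY}
K.~Etessami and M.~Yannakakis (2010).
On the complexity of Nash equilibria and other fixed points.
\emph{SIAM J. Comput.} 39, 2531--2597.

\bibitem[Fournier and Koiran(2000)]{FK}
H.~Fournier and P.~Koiran (2000).
Lower bounds are not easier over the reals: Inside PH.
In: \emph{ICALP 2000}, 832--843.

\bibitem[Hansen et~al.(1992)]{Hansen}
P.~Hansen, B.~Jaumard, and G.~Savard (1992).
New branch-and-bound rules for linear bilevel programming.
\emph{SIAM J. Sci. Stat. Comput.} 13, 1194--1217.

\bibitem[Jeroslow(1985)]{Jeroslow}
R.~G. Jeroslow (1985).
The polynomial hierarchy and a simple model for competitive analysis.
\emph{Math. Program.} 32, 146--164.

\bibitem[Kleniati and Adjiman(2014)]{Kleniati}
P.-M. Kleniati and C.~S. Adjiman (2014).
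Branch-and-Sandwich: a deterministic global optimization algorithm for
optimistic bilevel programming problems. Part~I.
\emph{J. Global Optim.} 60, 425--458.

\bibitem[Koiran(1999)]{Koiran}
P.~Koiran (1999).
The real dimension problem is $\mathrm{NP}_{\R}$-complete.
\emph{J. Complexity} 15, 227--238.

\bibitem[Lefebvre et~al.(2026)]{Lefebvre}
H.~Lefebvre, M.~Schmidt, A.~Svensson, and J.~Th\"urauf (2026).
Calmness of the solution-set mapping for linear bilevel and pricing problems.
Preprint, Optimization Online.

\bibitem[Mitsos et~al.(2008)]{Mitsos}
A.~Mitsos, P.~Lemonidis, and P.~I. Barton (2008).
Global solution of bilevel programs with a nonconvex inner program.
\emph{J. Global Optim.} 42, 475--513.

\bibitem[Royset(2024)]{Royset}
J.~O. Royset (2024).
On stability in optimistic bilevel optimization. arXiv:2408.13323.

\bibitem[Schaefer(2013)]{Schaefer}
M.~Schaefer (2013).
Realizability of graphs and linkages.
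In: \emph{Thirty Essays on Geometric Graph Theory}. Springer, 461--482.

\bibitem[Schaefer et~al.(2024)]{Compendium}
M.~Schaefer, J.~Cardinal, and T.~Miltzow (2024).
The existential theory of the reals as a complexity class: A compendium.
arXiv:2407.18006.

\bibitem[Schaefer and \v{S}tefankovi\v{c}(2024)]{SS}
M.~Schaefer and D.~\v{S}tefankovi\v{c} (2024).
Beyond the existential theory of the reals.
\emph{Theory Comput. Syst.} 68, 195--226. Numbering as in arXiv:2210.00571.

\bibitem[Sugishita and Carvalho(2025)]{SC25}
N.~Sugishita and M.~Carvalho (2025).
Complexity of bilevel linear and bilevel pricing problems with a single
upper-level variable. arXiv:2510.21126.

\bibitem[Sugishita and Carvalho(2026)]{SC26}
N.~Sugishita and M.~Carvalho (2026).
On the computational complexity of bilevel integer linear programming.
arXiv:2607.15369.

\bibitem[Vavasis(1990)]{Vavasis}
S.~A. Vavasis (1990).
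Quadratic programming is in NP. \emph{Inform. Process. Lett.} 36, 73--77.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:parameters}}
\label{app:parameters}

We use quantifier elimination for a bounded number of quantifier blocks
\citep[Theorem~14.16]{BPR}. It shows that $\Pi$ is equivalent to a Boolean
combination of sign conditions on integer polynomials whose degrees and
coefficient bit sizes are at most exponential in a fixed polynomial of the
length of~$\Pi$. Hence, there is a number~$\Delta$ with polynomially bounded
logarithm such that each of these polynomials has degree at most~$\Delta$ and
coefficients whose absolute values sum to at most~$2^\Delta$. We choose $N_0$
with $2^{N_0} > 2\Delta$. For $N \geq N_0$, we set $\pi_0 = 1/2$ and consider
\[
  \Omega = \bigl\{ \pi \in \R^k : 0 < \pi_i \leq \pi_{i-1}^{2^N}
  \text{ for all } i \in \{1,\dots,k\} \bigr\}.
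\]

Take one of the nonzero polynomials. Let $\pi^a$ be its monomial for which
$(a_k,\dots,a_1)$ is lexicographically smallest, and let $\pi^b$ be any other
of its monomials. If $i$ is the largest index with $a_i \neq b_i$, then
$b_i > a_i$. On~$\Omega$, we obtain
\[
  \frac{\pi^b}{\pi^a} \leq \pi_i \, \pi_{i-1}^{-\Delta}
  \leq \pi_{i-1}^{2^N - \Delta} < 2^{-\Delta}.
\]
Thus, the polynomial has the sign of the coefficient of~$\pi^a$ on all
of~$\Omega$, and the truth value of~$\Pi$ is constant on~$\Omega$. If $\Pi$
holds eventually, it holds at some point of~$\Omega$. It then also holds at the
point $\pi_i = 2^{-2^{iN}}$, which belongs to~$\Omega$. \qed

\section{Proof of LICQ and Strict Complementarity}
\label{app:licq}

Both properties are invariant under local diffeomorphisms of the follower's
variables. If the slacks of the active constraints are part of a local
coordinate system, then LICQ holds. Moreover, the multipliers are the partial
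derivatives of the objective with respect to these slacks. Let $x$ be fixed.

At the solution of Problem~\eqref{eq:follower}, we have $h_k \leq 1/4$, and
$(t,w,s)$ is an interior point of its box. Thus, exactly the $K$ constraints
$\sigma_k \geq 0$ are active. The map $(t,w,s,h) \mapsto (t,w,s,\sigma)$ is a
diffeomorphism because $\ell_k$ only involves $h_j$ with $j < k$. Hence, LICQ
holds. By~\eqref{eq:penalty}, every multiplier is at least~$1$.

At the solution of Problem~\eqref{eq:follower-convex}, we have $h_k \leq 1/4$,
and all $a_j$ and~$b_j$ lie in $(0,1)$. Thus, exactly the $K+J+T$ squaring
constraints are active. Their slacks form a local coordinate system. Indeed,
they smoothly determine first~$h$, then $a_{J-1},\dots,a_0$ by taking positive
square roots, and finally $b_1,\dots,b_T$. Hence, LICQ holds.
By~\eqref{eq:growth}, the multipliers of the constraints $\sigma_k \geq 0$ are
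at least~$1/2$. The derivative of~$a_0$ with respect to a slack of the
$a$-chain is negative, and so is the derivative of~$b_T$ with respect to~$a_0$.
The derivative of~$b_T$ with respect to a slack of the $b$-chain is positive.
Therefore, the remaining multipliers are positive as well. \qed

\end{document}
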